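# On What Contrastive Explanations Reveal About Random Forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a user who receives exact explanations of a random forest can learn to predict its decisions. Assuming local pseudorandom generators with polynomial stretch, the answer is negative in the worst case. For every $\rho$, we build forests with at most $N$ nodes over boundedly many categorical attributes, and a population of at least $N^\rho$ instances. To beat guessing on this population by a constant margin, a polynomial-time user must read a number of bits proportional to its size. This holds for optimal contrastive explanations, and for every method computable in polynomial time from the table of all predictions. Over independent Boolean attributes, it holds for monotone forests and every method that depends only on predictions and is tractable on decision trees. We also prove an unconditional converse for forests of logarithmic depth, and for forests with no categorical attribute and logarithmically many numerical ones. A user who knows the tested conditions and may put propositional constraints on contrastive explanations can reconstruct such a forest exactly in randomized polynomial time.

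## 1 Introduction

Formal methods can now explain the decisions of a random forest exactly. A *contrastive explanation* says what to change in an instance to obtain another decision [19]. Audemard, Lagniez, Marquis and Szczepanski [5] define such explanations over the Boolean conditions tested by the forest, which are linked by a domain theory. They argue that this makes explanations more informative, and they compute optimal ones under weights and constraints chosen by the user.

A standard test of informativeness is whether the user, having seen explanations, can predict the classifier on new instances [12, 18]. For the owner of a confidential model, the same question is whether explanations allow the model to be copied [1, 23, 25].

**Example 1.** A lender describes applicants by two categorical attributes, occupation $A_1$ and district $A_2$. A decision tree tests $(A_1=\text{nurse})$, $(A_1=\text{pilot})$ and $(A_2=\text{north})$ in turn, and grants the loan as soon as one test succeeds. Carol advises a client who fails all three tests. His subset-minimal contrastive explanations are the three singletons, and once Carol has read them she can advise everybody else.

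Now suppose that the lender uses a forest with $N$ nodes. The model still has a description of $O(N\log N)$ bits. Carol may invent applicants and request optimal explanations under any preferences. Can she learn to predict the decisions in time polynomial in $N$?

Existing hardness results for learning do not answer this question. They neutralize queries with digital signatures [2], but a contrastive explanation is the solution of an NP-hard search problem and can supply the missing signature.

We show that Carol may fail, and that a very large family of other explanations would not help her either. Section 2 fixes notation and Section 3 defines explanation services.

Section 4 contains the main result, which assumes a local pseudorandom generator. For some forests over categorical attributes and some populations, no method computable in polynomial time from the table of predictions teaches a polynomial-time user substantially faster than listing the predictions. The population can exceed the size of the forest by any polynomial. Two companion results treat monotone and shallow forests over Boolean attributes, for narrower families of services.

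Section 5 shows that the domain theory matters. If all attributes are Boolean, or if the depth is logarithmic, the constrained explanations of [5] reveal the whole classifier in randomized polynomial time to a user who knows its conditions. Section 6 discusses related work and Section 7 concludes. The proofs follow the references.

## 2 Preliminaries

**Forests.** Let $X_n$ be a set of $n$ Boolean conditions. An *instance* is a vector $x\in\{0,1\}^n$, and $|x|$ is its number of ones. A decision tree tests conditions at its internal nodes and has leaves labelled 0 or 1. A *random forest* $F=\{T_1,\dots,T_m\}$ satisfies $F(x)=1$ if and only if $\sum_i T_i(x)>m/2$. Its size is its total number of nodes, and its depth is the largest depth of its trees. A term or a clause is computed by a tree with one internal node per literal. We write $[q]=\{1,\dots,q\}$.

**Domain theories.** As in [5], conditions come from attributes.

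- A Boolean attribute gives one condition.
- A numerical attribute gives conditions $(A\ge v)$, each implying those with a smaller threshold.
- A categorical attribute gives pairwise exclusive conditions $(A=v)$. They are all false when $A$ takes an untested value, written $\bot$.

These constraints, over the conditions that occur in $F$, form the *domain theory* $\Sigma=\Sigma(F)$. Its models are the *feasible* instances and form the set $[\Sigma]$. If all attributes are Boolean, then $\Sigma=1$.

The *table* of $(F,\Sigma)$ lists the feasible instances in lexicographic order, with their classes. With $d$ attributes, it has at most $(n+1)^d$ rows.

A *contrastive explanation* for $x\in[\Sigma]$ is a set $c$ of conditions such that the instance $x_c$ obtained by flipping them is feasible and $F(x_c)\ne F(x)$.

**Learning.** A class of forests is *PAC-learnable* if some algorithm does the following for every $F$ in the class and every distribution on $[\Sigma]$. It receives the conditions, $\Sigma$, a bound $N$ on the size of $F$, an error $\varepsilon$, and random labelled examples. In time polynomial in $n$, $N$ and $1/\varepsilon$, it outputs a possibly randomized circuit whose error is at most $\varepsilon$ with probability at least $2/3$.

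**Assumptions.** Security is always against polynomial-size circuits, and $\mathrm{negl}(\lambda)$ denotes a function that is $\lambda^{-\omega(1)}$. A *local generator* is a family of maps
$$G:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\epsilon}\rceil}$$
with two properties. Each output bit depends on at most $k$ input bits. No polynomial-size circuit distinguishes $G(s)$, for uniform $s$, from a uniform string with non-negligible advantage. Here $k$ and $\epsilon>0$ are constants.

The existence of local generators is a well-studied assumption. Candidates stem from Goldreich's function [14, 3], and a subexponential version is used to construct obfuscation [20]. Some assumption is necessary for our negative results, since forests are PAC-learnable if $\mathsf P=\mathsf{NP}$.

## 3 Explanation Services

**Definition 1.** A *service* is a possibly randomized interactive procedure that answers queries about $(F,\Sigma)$. It is *semantic* if it behaves identically on any two classifiers that agree on $[\Sigma]$.

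Two semantic services correspond to options offered in [5].

**Definition 2.**

- The *preference service* receives a feasible instance $x$, nonnegative integer weights on the conditions, and a set of frozen conditions. It returns $F(x)$ and a minimum-weight contrastive explanation $c$ containing no frozen condition, or reports that none exists.
- The *constraint service* also receives a propositional formula $\alpha$ over $X_n$, and only considers explanations such that $x_c\models\alpha$.

Both services break ties lexicographically.

Our lower bounds apply to much larger families of services.

**Definition 3.**

- A semantic service is *exhaustive* if, for each fixed number of attributes, its answers can be computed in polynomial time from the table of $(F,\Sigma)$ and the queries.
- For $\Sigma=1$, a semantic service is *tree-tractable* if its answers can be computed in polynomial time from the queries and any decision tree equivalent to $F$.

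The constraint service is exhaustive, because it suffices to scan the table. The following services are exhaustive too:

- listing all subset-minimal contrastive explanations;
- computing minimum-size abductive explanations, probabilistic explanations or Shapley values over attributes, by examining the $2^d$ sets of attributes;
- any polynomial-time method that only queries predicted classes, such as fitting a surrogate model.

An exhaustive service may even ignore the queries, study the whole table, and send whatever it considers most helpful.

The preference service is tree-tractable. Each reachable leaf of the opposite class determines a smallest set of conditions to flip, and it suffices to compare these sets. Listing all subset-minimal contrastive explanations is tree-tractable for the same reason. So is computing a subset-minimal abductive explanation by deleting literals in a fixed order.

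**Definition 4.** A *population* is a nonempty set $Z\subseteq[\Sigma]$. An *explainee* knows $\Sigma$, $Z$ and a bound on the size of $F$, and interacts with a service, which may also read $Z$. The explainee *reads at most $b$ bits* if the answers, encoded as one binary string, have length at most $b$. After the interaction, the explainee receives a uniform $z\in Z$ and predicts $F(z)$. Its *accuracy* is the probability of being correct.

Random labelled examples from $Z$, and labels of chosen instances, can be added to any exhaustive or tree-tractable service. They count towards $b$.

## 4 On the Limits of Explanations

Listing the predictions on $Z$ takes $|Z|$ bits and gives accuracy 1. One would expect explanations to do much better when the forest is far smaller than $Z$. Our main result shows that they need not.

**Proposition 1.** *Assume that a local generator exists. For every integer $\rho\ge1$ there are constants $d$ and $m$ as follows. For all large enough $\lambda$, with $N=\lambda^4$, there are*

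- *a domain theory $\Sigma$ over $d$ categorical attributes,*
- *a population $Z\subseteq[\Sigma]$ with $N^\rho\le|Z|\le\lambda^{O(1)}$, and*
- *forests $F_s$, for $s\in\{0,1\}^\lambda$, with $m$ trees, at most $N$ nodes and $\Sigma(F_s)=\Sigma$,*

*such that, for every exhaustive service, every polynomial-time explainee that reads at most $b=b(\lambda)$ bits has accuracy at most*
$$\frac12+\sqrt{\frac{b+1}{|Z|}}+\mathrm{negl}(\lambda)\tag{1}$$
*on average over uniform $s$.*

Thus accuracy $0.51$ already requires $\Omega(|Z|)$ bits, which is optimal up to a constant factor. The polynomials bounding the running times of the service and the explainee may be chosen after $\rho$.

In particular, under the assumption, forests over categorical attributes are not PAC-learnable with any exhaustive service. A learner run with $\varepsilon=1/10$ has accuracy at least $0.6$ and reads at most $N^a$ bits for some constant $a$. This contradicts (1) for $\rho=a+1$.

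The construction iterates the generator to obtain $|Z|$ pseudorandom labels, each depending on constantly many bits of the seed $s$. An instance of $Z$ records the positions of those bits, but not their values. As in Example 1, a single path can exclude an arbitrary set of values of each attribute. It can therefore test whether the recorded positions hold prescribed bits of $s$. All instances outside $Z$ are rejected, so the whole table can be built from the labels without knowing $s$.

**Independent conditions.** Over Boolean attributes the table has exponential size. The bound remains valid for tree-tractable services, even when every tree is monotone.

**Proposition 2.** *Assume that a local generator exists, and let $\rho\ge1$ be an integer. For all large enough $\lambda$, with $N=\lambda^4$, there are a population $Z$ with $N^\rho\le|Z|\le\lambda^{O(1)}$ and forests $F_s$, for $s\in\{0,1\}^\lambda$, as follows. The forests are over the same Boolean attributes, have at most $N$ nodes, and consist of trees computing monotone functions. For every tree-tractable service, every polynomial-time explainee that reads at most $b$ bits has average accuracy bounded by (1).*

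Both constructions use long paths. For shallow forests, a different argument shows that the preference service does not change what is learnable. It only requires one-way functions.

**Proposition 3.** *Assume that one-way functions exist, and let $h$ be a nondecreasing function with $h(n)\ge3$. Consider the class of forests over $n$ Boolean attributes with depth at most $h(n)$. If this class is PAC-learnable with the preference service, then it is PAC-learnable from random examples alone.*

**Syntactic explanations.** The restriction to semantic services is essential. Suppose that each random example comes with its path in every tree, including the leaf labels. Among $q+1$ examples, at most $N$ are the only visitor of some leaf. By symmetry, after $q$ examples a new instance reaches an unseen leaf with probability at most $N/(q+1)$. Displaying paths therefore makes every forest learnable, including those of Proposition 1.

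## 5 Reconstructing Forests from Constrained Explanations

Proposition 1 covers the constraint service. The next result shows that it needs both categorical attributes and long paths to do so.

**Proposition 4.** *Let $F$ be a forest with at most $N$ nodes and depth at most $h$, and let $\Sigma=\Sigma(F)$. A randomized algorithm that knows the conditions, $\Sigma$, $N$ and $h$, and uses the constraint service, outputs with probability at least $1-2^{-n}$ a forest that agrees with $F$ on all of $[\Sigma]$.*

- *Its running time is polynomial in $N$ and $2^h$.*
- *If there is no categorical attribute, its running time is also polynomial in $N$ and $2^t$, where $t$ is the number of numerical attributes.*

Consequently, for any fixed number of numerical attributes, reconstruction takes polynomial time with an exponent independent of that number. Under its assumption, Proposition 1 rules this out for categorical attributes.

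The algorithm is a boosting procedure. It uses the service to sample instances and to search for a term correlated with their labels. The service can only search through feasible instances, so each candidate term must be encoded by one of them. We do this for terms with at most one literal per attribute. The encoding does not extend to the paths of Example 1: a path can exclude any set of values, whereas an instance names only one.

Table 1 compares the two services.

| Forests | Preference service | Constraint service |
|---|---|---|
| Categorical attributes, any depth | not learnable (Prop. 1) | not learnable (Prop. 1) |
| Boolean attributes, any depth | not learnable, even if monotone (Prop. 2) | exact reconstruction (Prop. 4) |
| Boolean attributes, logarithmic depth | learnable only if learnable from examples alone (Prop. 3) | exact reconstruction (Prop. 4) |

**Table 1.** Polynomial-time learning from contrastive explanations. Propositions 1 and 2 assume a local generator, and Proposition 3 assumes one-way functions.

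## 6 Other Related Work

The cost of computing explanations of tree-based models is studied in [5, 6, 7, 24, 26]. Our lower bounds apply even when that cost is borne entirely by the service.

Model extraction from explanations is studied in [1, 25]. The closest work is by Khouna, Ferry and Vidal [23], who reconstruct tree-based models from counterfactual queries. Their worst-case query bound is exponential in the number of attributes. Proposition 1 shows, under its assumption, that no polynomial-time algorithm handles all forests over categorical attributes, even approximately. Proposition 4 gives polynomial time in several cases with richer constraints. A single decision tree is already learnable from label and equivalence queries [9]. Information-theoretic limits of explanations appear in [8, 17]. Our obstacle is computational, since polynomially many examples suffice for an unbounded learner.

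Several ingredients of the proofs are borrowed.

- Daniely and Vardi [11] derive the hardness of learning DNF formulae from random examples using local generators. We use their way of testing a seed bit through a one-hot encoding.
- Adding the steps of a public computation to an example goes back to Kearns and Valiant [22].
- The iteration of the generator is that of Goldreich, Goldwasser and Micali [16]. Succinctly described local generators also appear in [4].
- Giving a distinguisher a whole pseudorandom table is the argument of Razborov and Rudich [27].

Proposition 1 combines these ideas so that the entire table of a small forest can be simulated. This is what allows it to cover arbitrary exhaustive services.

Proposition 3 extends the signature technique of Angluin and Kharitonov [2] from label queries to optimal explanations. Proposition 4 uses boosting [13] and hashing-based sampling in the spirit of [21]. Bshouty et al. [10] learn circuits with equivalence queries and a full NP oracle. Our constraints have no auxiliary variables, and Proposition 1 shows that this difference matters.

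## 7 Conclusion

Assuming local generators, exact and optimal explanations do not in general make a random forest predictable. On some forests over categorical attributes, every exhaustive service needs as many bits as the list of predictions on the population, up to a constant factor. For forests over Boolean attributes or of logarithmic depth, constrained contrastive explanations disclose the entire classifier.

The lower bounds are worst-case statements. The forests and populations are specially constructed, and $d$ and $m$ grow quickly with $\rho$. Services that expose paths or vote counts, or break ties according to the syntax of the trees, are not covered. It remains open whether the constraint service allows polynomial-time reconstruction of deep forests with many numerical attributes.

## Proofs

**Lemma 1.** *Let $T_1,\dots,T_p$ be trees and $a_1,\dots,a_p,\theta$ be integers. The condition $\sum_i a_iT_i\ge\theta$ is computed by a forest consisting of $|a_i|$ copies of each $T_i$, negated when $a_i<0$, and $1+\sum_i|a_i|$ single leaves.*

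*Proof.* Since $-T=(1-T)-1$, we may assume that there are $q=\sum_i|a_i|$ trees, all with coefficient 1. We may also assume that $0\le\theta\le q+1$. Add $\theta$ leaves labelled 0 and $q+1-\theta$ leaves labelled 1. A majority of the $2q+1$ trees vote 1 exactly when at least $\theta$ of the first $q$ do. ∎

### The common construction for Propositions 1 and 2

Let $G$ be a local generator, with $\epsilon\le1$ without loss of generality. Put $r=\lfloor\lambda^\epsilon\rfloor$ and $K=\lceil8\rho/\epsilon\rceil$. For large $\lambda$ we have $r^K\ge\lambda^{4\rho}=N^\rho$. Constants in $O(\cdot)$ may depend on $k$ and $K$.

Cut the first $r\lambda$ bits of $G(s)$ into blocks $G_1(s),\dots,G_r(s)$ of length $\lambda$. Write bit $i$ of $G_a(s)$ as
$$P_{a,i}\big(s_{\pi(a,i,1)},\dots,s_{\pi(a,i,k)}\big),$$
where $P_{a,i}$ belongs to the set $\mathcal P$ of Boolean functions of arity $k$. For $u\in[r]^K$, define
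$$y_s(u)=\text{the first bit of }G_{u_1}(G_{u_2}(\cdots G_{u_K}(s)\cdots)).$$

**Lemma 2.** *For uniform $s$, polynomial-size circuits distinguish the string $y_s$ from a uniform string of length $r^K$ with only negligible advantage.*

*Proof.* For $0\le j\le K$, define a distribution $H_j$ as follows. Choose an independent uniform seed $s_v$ for each $v\in[r]^{K-j}$. The entry at $u$ is the first bit of $G_{u_1}(\cdots G_{u_j}(s_{(u_{j+1},\dots,u_K)})\cdots)$. Then $H_K$ is the distribution of $y_s$, and $H_0$ is uniform.

One passes from $H_j$ to $H_{j-1}$ by replacing the strings $G(s_v)$ with uniform strings, one at a time. There are at most $Kr^K$ replacements in all, which is polynomial in $\lambda$. The rest of each experiment has polynomial size. A non-negligible total advantage would therefore give a non-negligible advantage against $G$. ∎

We use the following categorical attributes, where $w$ ranges over words on the alphabet $[k]$:

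- $U_1,\dots,U_K$, with values in $[r]$;
- $B_w$ for $|w|\le K$, with values in $[\lambda]$;
- $C_w$ for $|w|<K$, with values in $\mathcal P$.

Their number $d$ is constant, and they give $n=O(\lambda)$ conditions. For $u\in[r]^K$, let $z(u)$ be the instance defined by $U_j=u_j$, by $B_\emptyset=1$, and by
$$C_w=P_{U_{|w|+1},\,B_w},\qquad B_{w\ell}=\pi(U_{|w|+1},B_w,\ell)\qquad(|w|<K,\ \ell\in[k]).\tag{2}$$
Let $Z=\{z(u):u\in[r]^K\}$. This population has size $r^K$ and does not depend on $s$.

Let $\gamma=(\gamma_w)_{|w|<K}$ be a family of elements of $\mathcal P$ and $\beta=(\beta_w)_{|w|=K}$ a family of bits. Denote by $\Phi(\gamma,\beta)$ the value of the complete $k$-ary formula with gates $\gamma_w$ and leaves $\beta_w$.

Fix $u$ and put $s^{(j)}=G_{u_{j+1}}(\cdots G_{u_K}(s)\cdots)$, so that $s^{(K)}=s$. At $z(u)$, for $|w|=j<K$, equations (2) say that bit $B_w$ of $s^{(j)}$ is $C_w$ applied to bits $B_{w1},\dots,B_{wk}$ of $s^{(j+1)}$. By induction,
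$$y_s(u)=\Phi\big((C_w)_{|w|<K},\,(s_{B_w})_{|w|=K}\big).\tag{3}$$

For each of the constantly many pairs with $\Phi(\gamma,\beta)=0$, define the clause
$$D_{\gamma,\beta}=\bigvee_{|w|<K}\ \bigvee_{g\ne\gamma_w}(C_w=g)\ \ \vee\ \bigvee_{|w|=K}\ \bigvee_{i:\,s_i\ne\beta_w}(B_w=i).$$
It is false at $z(u)$ exactly when $C_w=\gamma_w$ for all $|w|<K$ and $s_{B_w}=\beta_w$ for all $|w|=K$. By (3),
$$z(u)\text{ satisfies all the clauses }D_{\gamma,\beta}\iff y_s(u)=1.\tag{4}$$

**Lemma 3.** *Suppose that $F_s(z(u))=y_s(u)$ for all $s$ and $u$. Suppose also that the service for $F_s$ can be simulated in polynomial time from $y_s$ and $Z$. Then every polynomial-time explainee that reads at most $b$ bits has average accuracy bounded by (1).*

*Proof.* Consider the following test on a string $y$ indexed by $[r]^K$. Run the simulation on $y$ and let it interact with the explainee, enforcing both time bounds and the limit of $b$ bits. Draw a uniform $u$, and accept if the prediction for $z(u)$ equals $y(u)$. This test is a polynomial-size randomized circuit. On $y_s$, its acceptance probability is the average accuracy.

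Now let $y$ be uniform, and fix all the random choices of the explainee. Its vector of predictions on $Z$ is determined by the string it has read. This vector therefore belongs to a set $\mathcal H$ of fewer than $2^{b+1}$ vectors, and $\mathcal H$ does not depend on $y$.

For $v\in\mathcal H$, let $\Delta_v$ be the fraction of coordinates on which $v$ and $y$ agree, minus $1/2$. Independence gives $\mathbb E\,e^{t\Delta_v}\le e^{t^2/(8|Z|)}$ for all $t>0$. By Jensen's inequality,
$$\mathbb E\max_v\Delta_v\le\frac1t\ln\sum_v\mathbb E\,e^{t\Delta_v}\le\frac{b+1}{t}+\frac{t}{8|Z|}.$$
For $t=\sqrt{8|Z|(b+1)}$, the right side is at most $\sqrt{(b+1)/|Z|}$. So the test accepts a uniform string with probability at most $1/2+\sqrt{(b+1)/|Z|}$. Lemma 2 gives (1). ∎

### Proposition 1

*Proof.* Each equation in (2) prescribes one attribute as a function of $U_{|w|+1}$ and $B_w$. It is checked by the following tree of size $O(r\lambda)$. Test the values of $U_{|w|+1}$ in turn. Once one is found, test the values of $B_w$ in turn. Once both are known, test the prescribed condition and return its truth value. Return 0 if either attribute has value $\bot$.

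Add a tree that tests $(B_\emptyset=1)$. The feasible instances accepted by all these trees are exactly those of $Z$.

Add one tree of size $O(\lambda)$ for each clause $D_{\gamma,\beta}$. Let $F_s$ be the forest given by Lemma 1 for the conjunction of all the trees. Replace one of its single leaves labelled 0 by a path that tests every condition and always returns 0. The set of conditions and the theory $\Sigma=\Sigma(F_s)$ are then independent of $s$.

The number $m$ of trees is constant, and the size is $O(\lambda^2)\le N$. By (4), the feasible instances accepted by $F_s$ are exactly the $z(u)$ with $y_s(u)=1$.

The table of $(F_s,\Sigma)$ has at most $(n+1)^d=\lambda^{O(1)}$ rows, and it can be written in polynomial time from $y_s$ and $Z$. Hence every exhaustive service can be simulated as Lemma 3 requires. ∎

### Proposition 2

*Proof.* Treat the same $n$ conditions as independent Boolean attributes. Consider the following clauses, all of whose literals are positive:

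- for each of the $d$ former attributes $Y$, the clause $\bigvee_v(Y=v)$;
- the unit clause $(B_\emptyset=1)$;
- for each equation $Y=\varphi(U,B)$ in (2) and each $(a,i)\in[r]\times[\lambda]$, the clause
$$\bigvee_{a'\ne a}(U=a')\ \vee\ \bigvee_{i'\ne i}(B=i')\ \vee\ (Y=\varphi(a,i));$$
- the clauses $D_{\gamma,\beta}$.

Their number is $p=O(\lambda^2)$. Let $v(x)$ be the number of them that $x$ falsifies.

If $|x|=d$ and $v(x)=0$, the first group forces exactly one value for each former attribute. The next two groups then force $x\in Z$. Together with (4), this shows that the vectors with $|x|=d$ and $v(x)=0$ are exactly the $z(u)$ with $y_s(u)=1$.

Let $F_s(x)=1$ if and only if
$$p\,|x|+(p-v(x))\ \ge\ p(d+1).$$
The left side is a positive integer combination of single conditions and positive clauses. Lemma 1 gives a forest of monotone trees of size $O(pn)=O(\lambda^3)\le N$. Since $0\le v(x)\le p$:

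- $F_s(x)=1$ if $|x|>d$;
- $F_s(x)=0$ if $|x|<d$;
- if $|x|=d$, then $F_s(x)=1$ exactly when $x=z(u)$ for some $u$ with $y_s(u)=1$.

An equivalent decision tree reads the conditions in order and returns 1 as soon as it has seen $d+1$ ones. Otherwise it reads all of $x$ and returns the class given above. This tree has $n^{O(d)}$ nodes and can be built in polynomial time from $y_s$ and $Z$. A tree-tractable service can be simulated on it, so Lemma 3 applies. ∎

### Proposition 3

*Proof.* If one-way functions exist, there is a stateless signature scheme with deterministic verification that is *strongly unforgeable* [15, Section 6.5.2]. This means that a polynomial-size adversary with a signing oracle has negligible probability of producing a valid message–signature pair that it has not received.

Let $\mathcal L$ be a learner that uses the preference service. We learn an unknown forest $F=\{T_1,\dots,T_m\}$ from examples alone. Generate keys with security parameter $\kappa=n+N+\lceil1/\varepsilon\rceil+\kappa_0$, where $\kappa_0$ is a sufficiently large constant.

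*A new target.* Let $V(u)$ be the usual 3-CNF encoding of the verification circuit, with $p$ clauses. The vector $u$ consists of a message $x$, a signature and the values of the gates. Every valid pair extends to exactly one model of $V$. For $u'$ of the same length as $u$, define
$$F'(u,u')=1\iff u\ne u'\ \text{ or }\ \big(V(u)\text{ and }F(x)=1\big).$$

Put $\sigma(x)=4\sum_iT_i(x)-2m-1$ and $M=2m+1$. Then $1\le|\sigma(x)|\le M$, and $\sigma(x)>0$ exactly when $F(x)=1$. Let $v(u)$ count the falsified clauses of $V$, and let $\mathrm{dist}$ be the Hamming distance. Then $F'(u,u')=1$ exactly when
$$\sigma(x)-2M\,v(u)+(2p+2)M\,\mathrm{dist}(u,u')\ \ge\ 1.$$
By Lemma 1, $F'$ is a forest of size polynomial in $\kappa$ and depth at most $h(n)$. It has more than $n$ attributes, so it belongs to the class.

*The simulation.* Draw in advance all the examples that $\mathcal L$ may need. For each $(x,F(x))$, sign $x$, form the model $u$ of $V$, and give $((u,u),F(x))$ to $\mathcal L$. Call these vectors $u$ *issued*, and let $S$ be the set of those with label 1. A *forgery* is a model of $V$ that was not issued.

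We answer queries according to the function
$$F''(u,u')=1\iff u\ne u'\ \text{ or }\ u\in S.$$
It differs from $F'$ only at points $(u,u)$ where $u$ is a forgery. Scale the weights and add distinct powers of two to implement the lexicographic rule. We may then assume that weights are positive and that distinct sets have distinct weights.

- If $F''$ rejects the queried instance, that instance has the form $(u,u)$. Every single flip is accepted by both $F'$ and $F''$. We return the cheapest unfrozen flip, or report that there is none.
- If $F''$ accepts the queried instance, we need the cheapest $(\tilde u,\tilde u)$ with $\tilde u\notin S$ that respects the frozen conditions. Its cost is a sum of separate costs for the bits of $\tilde u$, with forbidden choices costing infinity. Extend prefixes one bit at a time, retaining the $|S|+1$ cheapest ones of finite cost. This yields the $|S|+1$ cheapest candidates, or all of them if there are fewer. We return the first one outside $S$, or report that there is none.

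The answer is correct for $F'$ unless the queried or returned instance is $(u,u)$ for a forgery $u$. The simulation can detect this event.

Suppose that it had probability at least $1/10$ for infinitely many $\kappa$, for some targets and distributions. Fixing a labelled sample by averaging would give a polynomial-size forger. Hence, for large enough $\kappa_0$, its probability is always below $1/10$.

With probability at least $2/3-1/10$, $\mathcal L$ therefore returns a predictor with error at most $\varepsilon$ on the transformed examples. To predict $F(x)$, sign $x$ and apply this predictor to $(u,u)$. The error is the same. Repeating the procedure with $\varepsilon/2$ and validating on fresh examples restores confidence $2/3$. ∎

### Proposition 4

*Proof.* The all-zero instance is feasible. Query it with no constraint. If it has no contrastive explanation, then $F$ is constant on $[\Sigma]$ and we are done. Otherwise we obtain an instance of each class. From then on, for any formula $\alpha$ over $X_n$ and either class, one query finds a feasible model of $\alpha$ in that class or shows that none exists.

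We use the fact that parities, and thresholds of sums of bits, have formulae of polynomial size that can be built in polynomial time (for majority, see also [28]). Put $\chi(x)=2F(x)-1$, and note that $n\le N$.

*Step 1: simple terms.* Treat Boolean attributes as numerical attributes with one threshold. Identify the value of a numerical attribute with its *rank*, the number of its conditions that hold. A term is *simple* if it has at most one literal per attribute and no negated categorical condition.

On $[\Sigma]$, a feasible path imposes one restriction on each attribute.

- A two-sided numerical interval is the difference of two one-sided conditions.
- Excluding $j$ values of a categorical attribute gives 1 minus the sum of $j$ conditions.
- Every other restriction is a single simple literal or is empty.

Multiplying out writes the path as a signed sum of at most $W$ simple terms. We can take $W=2^h$, since $j+1\le2^j$. Without categorical attributes, we can take $W=2^{\min(h,t)}$.

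The score $\sigma=4\sum_iT_i-2m-1$ satisfies $\chi\sigma\ge1$. It is a combination of simple terms whose coefficients have total absolute value at most $\Lambda=7NW$. Hence, for every distribution $\mu$ on $[\Sigma]$,
$$\text{some simple term }\tau\text{ satisfies }\ \big|\mathbb E_\mu[\chi\tau]\big|\ge1/\Lambda.\tag{5}$$

*Step 2: encoding terms by instances.* For feasible $a$ and $y$, let $a_i$ and $y_i$ be their values on attribute $i$. Define a simple term $\tau_{a,y}$ as follows.

- For a numerical attribute, it requires rank at least $y_i$ if $y_i\le a_i$, and rank less than $y_i$ otherwise. The choice $y_i=0$ imposes nothing.
- For a categorical attribute, it requires the value $a_i$ if $y_i=a_i\ne\bot$, and nothing otherwise.

Every simple term satisfied by $a$ equals $\tau_{a,y}$ for some feasible $y$. For fixed $a$ and $z$, the value $\tau_{a,y}(z)$ is a conjunction of conditions on individual attributes of $y$. It is therefore a polynomial-size formula in $y$.

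Let $z_1,\dots,z_Q$ be a labelled sample and $\theta>0$. For a sign $e\in\{-1,1\}$, the condition
$$e\sum_{j=1}^Q\chi(z_j)\,\tau_{a,y}(z_j)\ \ge\ \theta Q$$
is also a polynomial-size formula in $y$. A term with nonzero empirical correlation is satisfied by some sample point. So by trying each sample point as $a$, both signs, and both classes for $y$, we find a simple term of absolute empirical correlation at least $\theta$ whenever one exists.

*Step 3: sampling.* Let $H$ be a known signed sum of polynomially many terms, and let $\eta=1/(4\Lambda)$. Define
$$w(x)=(1+\eta)^{-\chi(x)H(x)},\qquad\Psi=\sum_{x\in[\Sigma]}w(x),\qquad\mu(x)=w(x)/\Psi.$$
We sample within total variation distance $3\delta$ of $\mu$, where $\delta=1/(48\Lambda)$.

Let $M=\delta^{-3}$ and $L=n+\lceil\log_2(1/\delta)\rceil$. Choose independent uniform affine maps $g_1,\dots,g_M$ from $\mathbb F_2^n$ to $\mathbb F_2^L$, and read their values as integers in $[2^L]$. The values of such a map at any three distinct points are independent and uniform. Order the pairs $(j,x)\in[M]\times[\Sigma]$ by increasing $g_j(x)/w(x)$, breaking ties arbitrarily. Choose one of the first $M$ pairs uniformly and output its instance.

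These pairs can be found in polynomial time. The weight $w(x)$ is determined by $F(x)$ and $H(x)$, which take polynomially many values. For each $j$ and each such pair of values, minimize $g_j$ by fixing its bits in turn with parity constraints. Exclude the instance found by a clause, and repeat up to $M$ times. Then merge the lists.

Call $(j,x)$ *low* if $g_j(x)\le(1-\delta)\mu(x)2^L$. Low pairs precede all other pairs in the order. The probability that $(j,x)$ is low lies between $(1-\delta)\mu(x)-2^{-L}$ and $(1-\delta)\mu(x)$.

Condition on $g_j(x)$. The number of other low pairs is then a sum of pairwise independent indicators, with mean at most $(1-\delta)M$ and variance at most $M$. By Chebyshev's inequality, it is at least $M$ with probability at most $1/(\delta^2M)=\delta$. Thus a low pair is among the first $M$ with probability at least $1-\delta$.

Summing over $j$ shows that $x$ is output with probability at least $(1-2\delta)\mu(x)-2^{-L}$. The total variation distance from $\mu$ is therefore at most $2\delta+2^{n-L}\le3\delta$.

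*Step 4: boosting.* Start with $H=0$ and perform $R=16\Lambda^2n$ rounds. In each round, draw $Q$ independent instances by Step 3. Their classes are known.

The sampling bias changes each correlation by at most $6\delta=1/(8\Lambda)$. There are at most $3^n$ simple terms. By Hoeffding's inequality, all empirical correlations are within $1/(4\Lambda)$ of their values under $\mu$, except with probability at most
$$2\cdot3^n\exp\!\big(-Q/(128\Lambda^2)\big).$$
A value of $Q$ polynomial in $n$ and $\Lambda$ makes this at most $2^{-n}/R$. Assume from now on that no round fails.

By (5) and Step 2, we find a simple term $\tau$ and a sign $e$ such that $e\tau$ has empirical correlation at least $3/(4\Lambda)$ with $\chi$. Then $\mathbb E_\mu[e\chi\tau]\ge1/(2\Lambda)=2\eta$. Replace $H$ by $H+e\tau$.

For $\xi\in\{-1,0,1\}$, we have $(1+\eta)^{-\xi}\le1-\eta\xi+\eta^2$. So each round multiplies $\Psi$ by at most $1-\eta^2$. After $R=n/\eta^2$ rounds,
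$$\Psi\le2^n\exp(-n)<1.$$
Every feasible $x$ then has $w(x)<1$, that is, $\chi(x)H(x)>0$. Hence $F(x)=1$ exactly when $H(x)\ge1$, and Lemma 1 turns this condition into a forest. The running time is polynomial in $N$ and $W$, and the total failure probability is at most $2^{-n}$. ∎
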